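# Sharp Limits of Popularity Prediction Based Edge Caching with One-Time User Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many cache misses popularity prediction can remove at the network edge. New contents are released at Poisson times, and each interested user requests a content once, after a random delay. We compare the least recently used (LRU) policy, online policies with perfect popularity prediction, and the clairvoyant optimum. For large caches, the worst-case ratios between their miss rates are absolute constants, which we determine. If the delays have a non-increasing hazard rate, LRU misses at most $e$ times as often as the clairvoyant optimum. If the delays are exponential, with content-dependent means, LRU misses at most twice as often as any online policy. In that case, evicting the content of smallest residual popularity misses at most $e^{1-\gamma}=1.526\ldots$ times as often as the clairvoyant optimum, where $\gamma$ is Euler's constant. The bounds hold for every popularity distribution with finite mean and have explicit corrections for finite caches. None of the three constants can be lowered.

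## I. Introduction

Edge caches in a fog radio access network (F-RAN) serve a library that keeps changing. A content appears, is requested by the interested users of a region, and then loses its value, since few users ask for it twice [2]. Jiang *et al.* [1] built a caching policy on this observation. It predicts how many regional users will request a content, lowers the prediction after each request, and evicts the content whose remaining popularity is smallest. Their benchmark is a policy that knows the true popularities.

Knowing the true popularity, however, does not reveal when the requests will come. It is therefore natural to ask what this benchmark is worth. How far is it from the clairvoyant optimum [3], and how far ahead is it of LRU, which predicts nothing?

Classical analysis gives no bound independent of the cache size $C$. On arbitrary sequences, the ratio of LRU to the optimum is of order $C$ [4]. Even for independent uniform requests, every online policy can lose a factor of order $\ln C$ [5]. For independent Zipf requests with exponent above one, Jelenković [6] showed that LRU is asymptotically within $e^{\gamma}$ of the best static placement. His result is the closest in form to ours, but it concerns one family of popularity laws, a fixed library and a non-clairvoyant benchmark. For general independent requests, the recent guarantee of [7] grows with an entropy of the popularity law. The guarantees of [8], [9] depend on locality parameters of the input.

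Changing libraries are commonly described by the shot noise model [10]. Under that model, the miss rate of LRU was analyzed in [11], [12]. Optimal causal policies were studied in [13] for shot noise traffic, and in [14], [15] through hazard rates. These works evaluate policies for a given traffic law. To our knowledge, no bound that is uniform over popularity distributions was known for any of the three ratios considered here.

Our contributions are as follows. The factors are stated for large caches.

1. We prove that LRU is within a factor $e$ of the clairvoyant optimum whenever the request delays have a non-increasing hazard rate. This covers shot noise traffic with exponential or power-law profiles.
2. For exponential delays, we prove that no popularity predictor can remove more than half of the misses of LRU.
3. For exponential delays, we prove that residual popularity caching with exact predictions is within a factor $e^{1-\gamma}$ of the clairvoyant optimum.
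4. We give one family of traffic laws on which all three constants are approached. On this family, no online policy improves on $e^{1-\gamma}$.

Section II gives the model, and Section III describes the policies. Section IV states the main results, Section V tabulates the extremal family, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Request Traffic in a Region

Contents are released at the points of a Poisson process of rate $\nu$ on the real line. They have independent and identically distributed *types*. A type specifies the number $R\ge1$ of users who will request the content and a continuous delay distribution $F$ on $(0,\infty)$. Given the type, each of these users requests the content once, after an independent delay with law $F$.

The joint law of $(R,F)$ is arbitrary, subject to $\bar R=\mathbb E R<\infty$. A type may also include content features, user preferences and the identities of the interested users. The usual shot noise model is obtained by taking $R$ mixed Poisson and ignoring contents that are never requested. Define
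$$L=1+\ln\bar R .$$
In a region with $U$ users, $R\le U$ and $L\le1+\ln U$.

We consider two classes of traffic.

- The traffic is *decaying* if every $\bar F=1-F$ is log-convex on $[0,\infty)$, i.e., the hazard rate of the delay is non-increasing. Examples are $\bar F(s)=(1+s)^{-a}$ and all mixtures of exponential laws.
- The traffic is *exponential* if $\bar F(s)=e^{-\mu s}$, where $\mu>0$ is part of the type. Exponential traffic is decaying.

### B. Edge Caching Problem Formulation

As in [1], the access points of the region together store at most $C$ equal-sized contents. The cache is empty at time $0$ and changes only at a miss. The requested content may then be admitted, and a stored content is evicted if space is needed. The miss rate of a policy $\Phi$ is
$$\Lambda(\Phi)=\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{number of misses in }[0,T]].$$
Its cache hit rate is $\mathcal H(\Phi)=1-\Lambda(\Phi)/(\nu\bar R)$.

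An *online* policy may use past requests, private randomness, and the release times and types of all contents, including future ones. It thus has a perfect popularity predictor. Let $\Lambda_{\rm on}$ be the infimum of $\Lambda(\Phi)$ over online policies. Let $\Lambda_{\rm off}$ be the infimum over *clairvoyant* policies, which also know all request times.

For a content with $R$ requests and $0\le r<R$, the *gap* $g_r$ starts at the request that leaves $r$ requests outstanding and ends at the next request. We also write $g_r$ for its length, with $g_0=\infty$. Define
$$m(t)=\nu\,\mathbb E\sum_{r=0}^{R-1}\mathbf 1\{g_r>t\},\qquad \Psi(t)=\int_0^t m(s)\,ds=\nu\,\mathbb E\sum_{r=0}^{R-1}\min(g_r,t).\tag{1}$$
The function $m$ is continuous and non-increasing, and $\nu\le m\le\nu\bar R$.

For exponential traffic, $g_r$ is exponential with rate $r\mu$ given the type. In that case we also define, for $\theta>0$,
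$$J(\theta)=\nu\,\mathbb E\sum_{r=0}^{R-1}\min\Big(1,\frac{\theta}{r\mu}\Big).\tag{2}$$
Terms with $r=0$ are always interpreted by continuity. We write $H_n=\sum_{i=1}^n1/i$, with $H_0=0$, and $\rho=e^{1-\gamma}$.

## III. The Residual Popularity Based Edge Caching Policy

### A. Policy Description

For exponential traffic, the *residual popularity* (RP) policy works as follows.

1. After each request, give the requested content the key $(r\mu,\xi)$. Here $r$ is its number of outstanding requests, and $\xi$ is a fresh uniform random number. Keys are ordered lexicographically.
2. At a miss, admit the requested content if there is space. Otherwise, among the stored contents and the requested one, drop the content with the smallest key.

When all contents have the same $\mu$, this is Algorithm 1 of [1] with a fixed user set and exact predictions, apart from tie-breaking. Tie-breaking does not affect the miss rate in that case. Indeed, the numbers of stored and unstored contents at each value of $r$ evolve with the same law under every online tie-breaking rule.

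More generally, a *priority policy* follows step 2 with any keys assigned to gaps. A key may depend on the type, delays and private randomness of its own content, and $g_0$ ranks below every finite gap. Fix a threshold, and call a finite gap *selected* if its key exceeds the threshold. Put
$$u=\nu\,\mathbb E[\text{number of unselected gaps of a content, including }g_0],$$
$$c=\nu\,\mathbb E[\text{total length of the selected gaps of a content}].$$

**Lemma 1.** *If $c\le(1-\varepsilon)C$ with $0<\varepsilon<1$, the miss rate of the priority policy is at most $u+\nu\bar R\,e^{-C\varepsilon^2/2}$.*

*Proof:* See Appendix A.

The threshold is used only in the analysis. The policy does not need to know it.

### B. Miss Rates of the Benchmark Policies

**Lemma 2.** *Let $G$ have the Gamma law with shape $C$ and scale $1$. Then*
$$\Lambda_{\rm LRU}=\mathbb E\,m(\Psi^{-1}(G)),\tag{3}$$
$$\Lambda_{\rm off}\ge\frac{\Psi(t)-C}{t}\quad\text{for all }t>0.\tag{4}$$
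*For exponential traffic,*
$$\Lambda_{\rm on}\ge J(\theta)-\theta C\quad\text{for all }\theta>0.\tag{5}$$

*Proof:* See Appendix A.

These are known tools adapted to our model. The function $\Psi$ is the mean working-set size [16], and (3) was proved in [12] for Cox clusters. Inequality (4) is the usual count of distinct requests in a window. Inequality (5) is a Lagrangian form of the hazard-rate bound of [14], [15]. What is new is the comparison of these quantities in the next section.

## IV. Performance Analysis

For $C>L^2+L+1$, define
$$\delta=\frac{L^2}{C-L-1}<1 .$$

### A. The Upper Bound of the Gain of Clairvoyance

The analysis rests on the following property of the gaps.

**Theorem 1.** *For decaying traffic, $t\,m(t)$ is non-decreasing in $t$.*

*Proof:* See Appendix B.

In words, multiplying a retention time by $\lambda\ge1$ divides the miss rate by at most $\lambda$. This excludes the abrupt drops in the miss curve that make LRU perform badly in the worst case.

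**Theorem 2.** *For decaying traffic and $C>L^2+L+1$,*
$$\Lambda_{\rm LRU}\le\frac{e}{1-\delta}\,\Lambda_{\rm off}.$$

*Proof:* See Appendix C.

The bound does not involve the release rate or the content lifetimes. The popularity distribution enters only through $\ln\bar R$ in the correction term.

### B. The Upper Bound of the Gain of Popularity Prediction

**Theorem 3.** *For exponential traffic and $C>L^2+L+1$,*
$$\Lambda_{\rm LRU}\le\frac{2}{1-\delta}\,\Lambda_{\rm on}.$$

*Proof:* See Appendix D.

This limits every method of learning preferences or popularities, since our online policies are given that information for free. In terms of hit rates, every online policy $\Phi$ satisfies
$$\mathcal H(\Phi)\le1-\frac{1-\delta}{2}\,\big(1-\mathcal H({\rm LRU})\big).$$

### C. The Upper Bound of the Loss of the RP Policy

**Theorem 4.** *For exponential traffic and $C>2L+4$, let $\varepsilon=\sqrt{(2L+4)/C}$. Then*
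$$\Lambda_{\rm on}\le\Lambda_{\rm RP}\le\frac{e^{1-\gamma}}{(1-\varepsilon)^{L-1}}\,\Lambda_{\rm off}.$$

*Proof:* See Appendix E.

The correction factor tends to one as $C/L^3\to\infty$. Unlike the hit rate analysis in [1], this result compares with the optimum over all policies. It also does not require the requests for a content to fall in one time period.

### D. Tightness of the Bounds

For an integer $j\ge1$, let $\beta_j\ge1$ be the unique solution of
$$\beta\ln\beta-(\beta-1)\ln(\beta-1)=H_{j-1}.\tag{6}$$

**Theorem 5.** *Fix $j\ge1$. For $U>j$, consider exponential traffic with $R=U$, $\mu=1$ and $\nu=C/(H_{U-1}-H_{j-1})$. As $C\to\infty$ and then $U\to\infty$,*
$$\frac{\Lambda_{\rm LRU}}{\nu}\to1+e^{H_{j-1}},\qquad\frac{\Lambda_{\rm on}}\nu\to j,\qquad\frac{\Lambda_{\rm RP}}\nu\to j,\qquad\frac{\Lambda_{\rm off}}\nu\to\beta_j .$$
*The inner limit may be taken as either a lower or an upper limit.*

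*Proof:* See Appendix F.

For $j=1$, we obtain $\Lambda_{\rm LRU}/\Lambda_{\rm on}\to2$. The left side of (6) is $1+\ln\beta+o(1)$ for large $\beta$. Hence, as $j\to\infty$,
$$\beta_j\sim e^{\gamma-1}j,\qquad 1+e^{H_{j-1}}\sim e^{\gamma}j.$$
The ratios $\Lambda_{\rm LRU}/\Lambda_{\rm off}$ and $\Lambda_{\rm on}/\Lambda_{\rm off}$ therefore approach $e$ and $e^{1-\gamma}$. None of the constants in Theorems 2–4 can be lowered.

Some condition on the delays is necessary. Take $R=U$ and delays uniform on $[0,1]$, so that $\mathbb P(g_r>t)=(1-t)^U$ for $r\ge1$ and $t\le1$. As $U\to\infty$,
$$\Psi(y/U)/\nu\to1-e^{-y},\qquad m(y/U)/(\nu U)\to e^{-y}.$$
Fix $z>0$, set $C/\nu=1-ze^{-z}$, and take limits as in Theorem 5. By (3), LRU misses a fraction $ze^{-z}$ of the requests. Selecting the gaps shorter than $z/U$ gives $c/\nu\to1-(1+z)e^{-z}<C/\nu$. By Lemma 1, a clairvoyant policy then misses a fraction at most $e^{-z}$. The ratio is at least $z$, which is arbitrary.

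## V. Numerical Results

Table I evaluates the limits in Theorem 5. The entries come from the formulas, not from simulation.

**Table I. Misses per content and their ratios in the extremal family.**

| $j$ | LRU | RP | Clairvoyant | LRU/RP | RP/Clairvoyant | LRU/Clairvoyant |
|---|---|---|---|---|---|---|
| 1 | 2 | 1 | 1 | **2** | 1 | 2 |
| 2 | 3.72 | 2 | 1.54 | 1.86 | 1.30 | 2.41 |
| 5 | 9.03 | 5 | 3.47 | 1.81 | 1.44 | 2.60 |
| 100 | 178.2 | 100 | 65.7 | 1.78 | 1.52 | 2.71 |
| $\infty$ | | | | $e^{\gamma}$ | $\boldsymbol{e^{1-\gamma}}$ | $\boldsymbol e$ |

In this family, prediction helps most when the cache is just large enough for the contents that will be requested again. Knowledge of request times matters more as the cache becomes scarcer.

The finite-cache correction in Theorems 2 and 3 is small at the sizes used in [1]. With $U=30$ and $C=1800$, we have $\delta<0.011$. For traffic satisfying our assumptions, the two bounds are then below $2.75$ and $2.03$. The correction in Theorem 4 is larger, and that bound is about $2.06$.

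## VI. Conclusions

We have determined what popularity information is worth to a large edge cache when users request each content once after exponential delays. Perfect prediction gains at most a factor $2$ over LRU, and knowledge of request times gains at most a further factor $e^{1-\gamma}$. The two together gain at most a factor $e$, and this last bound holds for all decaying traffic. Each constant is sharp. We have not determined the sharp counterparts of the first two constants for general decaying traffic, or whether the finite-cache corrections can be removed.

## Appendix

### A. Proof of Lemmas 1 and 2

The contents, marked with their types, delays and private randomness, form a Poisson process. We use two standard facts [17]. First, the number of contents having a given property of their own is Poisson distributed. Second, by the Mecke formula, in an expected sum over contents the other contents may be replaced by an independent copy of the whole process.

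Contents released before time $0$ make $\nu\,\mathbb E\sum_{i=1}^R\min(X_i,T)$ requests in $[0,T]$ on average, where the $X_i$ are the delays. This is $o(T)$ by dominated convergence, so misses at these requests can be ignored.

*Lemma 1.* First requests and requests that end unselected gaps together have rate $u$. Any other miss ends a selected gap in which the content was dropped, possibly at the start of the gap.

At the request causing that drop, the smallest of the $C+1$ keys was above the threshold. Hence at least $C$ contents other than the requested one were in selected gaps. The number of such contents at a request is Poisson with mean $c$, and each request causes at most one drop. These misses therefore have rate at most $\nu\bar R\,\mathbb P(\mathrm{Poisson}(c)\ge C)$. The Chernoff bound gives
$$\mathbb P(\mathrm{Poisson}(c)\ge C)\le e^{C(\varepsilon+\ln(1-\varepsilon))}\le e^{-C\varepsilon^2/2}.$$

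*Inequality (4).* A content is requested in $[0,t]$ exactly when its release time lies in $\bigcup_i[-X_i,t-X_i]$. This set has length $\sum_r\min(g_r,t)$. The number of distinct contents requested in any window of length $t$ is therefore Poisson with mean $\Psi(t)$. All but at most $C$ of them cause a miss in that window. Summing over consecutive windows gives (4). Letting $t\to\infty$ also gives $\Lambda_{\rm off}\ge\nu$.

*Identity (3).* Under LRU, a request ending a gap of length $g$ misses exactly when at least $C$ other contents were requested in the gap. This has probability
$$\mathbb P(\mathrm{Poisson}(\Psi(g))\ge C)=\mathbb P(\Psi^{-1}(G)<g).$$
The first request always misses, and it is accounted for by $g_0=\infty$. Summing over gaps gives (3).

*Inequality (5).* Call a content *live* while it is in a finite gap. Given the information of an online policy, a live content $f$ with $r$ outstanding requests is requested at rate $x_f=r\mu$. At most $C$ live contents are stored, so at every time
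$$\sum_{f\text{ live, not stored}}x_f\ \ge\sum_{f\text{ live}}\min(x_f,\theta)-\theta C .$$
Gap $g_r$ has conditional mean $1/(r\mu)$. The sum on the right thus has expectation
$$\nu\,\mathbb E\sum_{r=1}^{R-1}\frac{\min(r\mu,\theta)}{r\mu}=J(\theta)-\nu.$$
Integrate over time and add the first requests, which miss at rate $\nu$. ∎

### B. Proof of Theorem 1

We first show that, for any $0\le b_0\le\dots\le b_{n-1}$,
$$\sum_{r=0}^{n-1}k(rb_r)\ge0,\qquad\text{where }k(z)=(1-z)e^{-z}.\tag{7}$$
The function $k$ decreases on $[0,2]$ and increases on $[2,\infty)$. Let $i$ be the largest index with $ib_i\le2$, and put $b=\max\{b_i,2/(i+1)\}$.

For $r\le i$, we have $rb_r\le rb\le2$. For $r>i$, we have $b_r\ge b_{i+1}\ge b$, so $rb_r\ge rb\ge2$. In both cases $k(rb_r)\ge k(rb)$. Moreover,
$$\sum_{r=0}^{n-1}k(rb)=\frac{d}{db}\left[\frac{b}{1-e^{-b}}\,(1-e^{-nb})\right]\ge0,$$
because both factors are positive and increasing. This proves (7).

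Applying (7) to the numbers $\lambda b_r$ shows that $\lambda\sum_re^{-\lambda rb_r}$ has a non-negative derivative in $\lambda>0$. Hence
$$\lambda\sum_{r=0}^{n-1}e^{-\lambda rb_r}\ge\sum_{r=0}^{n-1}e^{-rb_r}\qquad(\lambda\ge1).\tag{8}$$

Now fix a type $(n,F)$ and $t>0$. The function $K=-\ln\bar F$ is concave and non-decreasing. Let $s_r$ be the age of the content at the start of $g_r$, and put
$$b_r=K(s_r+t)-K(s_r).$$
Since $s_0\ge s_1\ge\cdots$, concavity gives $0\le b_0\le b_1\le\cdots$ on every sample path. It also gives $K(s_r+\lambda t)-K(s_r)\le\lambda b_r$ for $\lambda\ge1$.

Given $s_r$, the $r$ outstanding delays are independent, each with law $F$ conditioned to exceed $s_r$. Consequently,
$$\mathbb P(g_r>t)=\mathbb E\,e^{-rb_r},\qquad\mathbb P(g_r>\lambda t)\ge\mathbb E\,e^{-\lambda rb_r}.$$
Taking expectations in (8) and averaging over types yields $\lambda m(\lambda t)\ge m(t)$. ∎

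### C. Proof of Theorem 2

For $s\le t$, Theorem 1 and $\nu\le m\le\nu\bar R$ give $m(s)\le\min(\bar R,t/s)\,m(t)$. Integrating over $s\in(0,t)$ gives
$$\Psi(t)\le L\,t\,m(t).\tag{9}$$
The logarithmic derivative of $\Psi(t)^L/t$ is $Lm(t)/\Psi(t)-1/t$. By (9),
$$\Psi(t)^L/t\ \text{ is non-decreasing.}\tag{10}$$

The next lemma passes from fixed retention times to the actual LRU policy.

**Lemma 3.** *Let the traffic be decaying and $C>L^2+L+1$. Suppose that, for constants $B$ and $a\in[0,1]$,*
$$m(t)\le B+a\,\frac{C-\Psi(t)}t\qquad\text{for all }t>0.\tag{11}$$
*Then $\Lambda_{\rm LRU}\le B/(1-\delta)$.*

*Proof:* Write $\tau=\Psi^{-1}$ and $v(y)=m(\tau(y))$. Then $\tau'=1/v$ and $\tau(y)\ge y/(\nu\bar R)$. Integrate by parts against the Gamma density, using $(y^Ce^{-y})'=(C-y)y^{C-1}e^{-y}$. The boundary terms vanish because $C>1$, so
$$\mathbb E\,\frac{C-G}{\tau(G)}=\mathbb E\,\frac{G}{\tau(G)^2\,v(G)}\le L^2\,\mathbb E\,\frac{v(G)}G.\tag{12}$$
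The inequality uses $1/\tau(y)\le Lv(y)/y$, which is (9).

The function $w(y)=y^Lv(y)$ is non-decreasing. Indeed, $w(\Psi(t))$ is the product of $\Psi(t)^L/t$ and $t\,m(t)$. Let $G'$ have the Gamma law with shape $C-L$ and scale $1$. An increasing and a decreasing function of the same random variable have non-positive covariance. Therefore
$$\frac{\mathbb E[v(G)/G]}{\mathbb E\,v(G)}=\frac{\mathbb E[w(G')/G']}{\mathbb E\,w(G')}\le\mathbb E\,\frac1{G'}=\frac1{C-L-1}.\tag{13}$$

Put $t=\tau(G)$ in (11) and take expectations. By (3), (12) and (13), we get $\Lambda_{\rm LRU}\le B+\delta\Lambda_{\rm LRU}$. ∎

To prove Theorem 2, note that Theorem 1 gives
$$\Psi(et)-\Psi(t)=\int_t^{et}m(s)\,ds\ge t\,m(t)\int_t^{et}\frac{ds}s=t\,m(t).$$
Applying (4) to windows of length $et$, we obtain
$$et\,\Lambda_{\rm off}\ge\Psi(t)+t\,m(t)-C.$$
This is (11) with $B=e\Lambda_{\rm off}$ and $a=1$. ∎

### D. Proof of Theorem 3

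We begin with three facts that are also used in Appendix E.

First, for $a>0$ and $n\to\infty$,
$$\sum_{r=0}^{n-1}\frac{1-e^{-ra}}r-H_{n-1}\to\ln(e^a-1),\qquad\sum_{r=0}^{n-1}\min\Big(a,\frac1r\Big)-H_{n-1}\to\phi(a),\tag{14}$$
where $\phi(a)=ja-H_{j-1}$ with $j=\lceil1/a\rceil$.

Second, $H_{j-1}-\ln(j-\frac12)$ decreases to $\gamma$, because $1/j\le\int_{j-1/2}^{j+1/2}dx/x$. Thus, for $j\ge2$,
$$\gamma+\ln\Big(j-\frac12\Big)\le H_{j-1}\le1+\ln\frac{2j-1}3.\tag{15}$$

Third, suppose that $f$ changes sign once on $[0,\infty)$, from negative to positive. For $h>0$, the sums $S_n=\sum_{r=0}^{n-1}f(rh)$ first decrease and then increase. Hence
$$S_n\le\max\{f(0),S_\infty\}\qquad(n\ge1).\tag{16}$$

**Lemma 4.** *Let $f(x)=2^{-x}+(1-2^{-x})/x-\min(2,1/x)$. Then $\sum_{r=0}^{n-1}f(rh)\le0$ for all $h>0$ and $n\ge1$.*

*Proof:* For $x\le1/2$, we have $f(x)\le\ln2-1<0$. For $x\ge1/2$, we have $f(x)=2^{-x}(1-1/x)$. By (16), it suffices to show that $S_\infty\le0$. By (14),
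$$hS_\infty=\frac h{1-2^{-h}}+\ln(2^h-1)-\phi(2h).\tag{17}$$

*Case $h\ge1/2$.* Here $\phi(2h)=2h$. With $y=2^h-1$, the right side of (17) equals $-p(y)/\ln2$, where
$$p(y)=(1-1/y)\ln(1+y)-(\ln2)\ln y .$$
Differentiation gives
$$y^2(1+y)\,p'(y)=(1+y)\ln(1+y)+y(y-1)-y(1+y)\ln2 .$$
The right side is convex and vanishes at $y=0$ and $y=1$. So $p$ decreases on $(0,1)$ and increases on $(1,\infty)$. Hence $p\ge p(1)=0$.

*Case $h<1/2$.* Here $j=\lceil1/(2h)\rceil\ge2$. Put $w=(2j-1)h$. By (15),
$$\phi(2h)\ge h+\ln(3h)+(w-1-\ln w)\ge h+\ln h+\ln3 .$$
For $z>0$, the inequalities $x\coth x\le1+x^2/3$ and $\sinh x\le xe^{x^2/6}$, applied at $x=z/2$, give
$$\frac z{1-e^{-z}}\le1+\frac z2+\frac{z^2}{12},\qquad\ln\frac{e^z-1}z\le\frac z2+\frac{z^2}{24}.$$
Taking $z=h\ln2$, the first two terms on the right of (17) sum to at most
$$\frac1{\ln2}+\ln\ln2+\ln h+0.85h+0.08h^2\ \le\ 1.08+\ln h+0.89h .$$
Since $\ln3>1.09$, the right side of (17) is negative. ∎

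Now fix $t>0$ and put $\theta=(\ln2)/t$. For a content with parameter $\mu$, let $h=\mu/\theta$. Given the type,
$$\mathbb P(g_r>t)=2^{-rh},\qquad\theta\,\mathbb E\min(g_r,t)=\frac{1-2^{-rh}}{rh}.$$
Apply Lemma 4 with $n=R$, average over types, and use (5). This gives
$$m(t)+\theta\Psi(t)\le2J(\theta/2)\le2\Lambda_{\rm on}+\theta C .$$
Thus (11) holds with $B=2\Lambda_{\rm on}$ and $a=\ln2$, and Lemma 3 proves the theorem. ∎

### E. Proof of Theorem 4

**Lemma 5.** *Let $f(x)=\min(1,1/x)-(1-e^{-\rho x})/x$. Then $\sum_{r=0}^{n-1}f(rh)\le-1/20$ for all $h>0$ and $n\ge1$.*

*Proof:* The function $f$ increases on $[0,1]$ from $f(0)=1-\rho<-1/2$. It equals $e^{-\rho x}/x>0$ for $x\ge1$. By (16), it suffices to bound $S_\infty$. By (14),
$$hS_\infty=\phi(h)-\ln(e^{\rho h}-1).$$

*Case $h\ge1$.* Here $\phi(h)=h$, and
$$\ln(e^{\rho h}-1)\ge\rho h+\ln(1-e^{-\rho})\ge\rho h-\tfrac14.$$
Hence $S_\infty\le1-\rho+1/4<-1/4$.

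*Case $h<1$.* Let $j=\lceil1/h\rceil\ge2$ and $w=(j-\frac12)h$, so that $|w-1|\le h/2$. By (15),
$$\phi(h)\le w-\ln w+\frac h2+\ln h-\gamma.$$
Since $e^z-1\ge ze^{z/2}$ for $z>0$ and $\ln\rho=1-\gamma$,
$$\ln(e^{\rho h}-1)\ge1-\gamma+\ln h+\frac{\rho h}2 .$$
It follows that $hS_\infty\le(w-1-\ln w)-(\rho-1)h/2$. Furthermore,
$$w-1-\ln w\le-\frac h2-\ln\Big(1-\frac h2\Big)\le\Big(\ln2-\frac12\Big)h,$$
where the last step uses convexity in $h\in[0,1]$. Thus $S_\infty\le\ln2-\rho/2<-0.069$. ∎

Apply Lemma 5 with $h=\mu/\theta$ and $n=R$, and average over types. We obtain
$$J(\theta)\le\theta\,\Psi(\rho/\theta)-\nu/20\qquad(\theta>0).\tag{18}$$
With the stated $\varepsilon$, the error term in Lemma 1 is $\nu\bar Re^{-L-2}=\nu e^{-3}<\nu/20$.

Suppose first that selecting all finite gaps gives $c\le(1-\varepsilon)C$. Then Lemma 1 gives $\Lambda_{\rm RP}\le1.05\,\nu\le\rho\Lambda_{\rm off}$, and we are done.

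Otherwise, consider the value of $c$ obtained by selecting the gaps with $r\mu>\theta$. It is non-increasing in $\theta$, is at most $\nu\bar R/\theta$, and exceeds $(1-\varepsilon)C$ for small $\theta>0$. Its jumps can be interpolated by a threshold on the label $\xi$. Hence some threshold $(\theta,\xi_0)$ with $\theta>0$ gives exactly $c=(1-\varepsilon)C$.

For this threshold, selected gaps have $r\mu\ge\theta$ and unselected gaps have $r\mu\le\theta$. The labels are independent of the gap lengths, so (2) gives $u+\theta c=J(\theta)$. With $t=\rho/\theta$, Lemma 1 and (18) yield
$$\Lambda_{\rm RP}\le J(\theta)-\theta c+\frac\nu{20}\le\rho\,\frac{\Psi(t)-c}t.\tag{19}$$

Finally, let $\lambda=(1-\varepsilon)^{-L}$. By (10), $\Psi(\lambda t)\ge\Psi(t)/(1-\varepsilon)$. Therefore (4) gives
$$\Lambda_{\rm off}\ge\frac{\Psi(\lambda t)-C}{\lambda t}\ge(1-\varepsilon)^{L-1}\,\frac{\Psi(t)-c}t .$$
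Combining this with (19) proves the theorem. ∎

### F. Proof of Theorem 5

Put $A=H_{U-1}-H_{j-1}=C/\nu$. By (1),
$$\frac{m(t)}\nu=\sum_{r=0}^{U-1}e^{-rt},\qquad\frac{\Psi(t)-C}\nu=H_{j-1}+t-\sum_{r=1}^{U-1}\frac{e^{-rt}}r.\tag{20}$$
Neither expression depends on $C$. As $U\to\infty$, they converge locally uniformly on $t>0$ to
$$\frac1{1-e^{-t}}\qquad\text{and}\qquad H_{j-1}+\ln(e^t-1),\tag{21}$$
respectively.

*LRU.* As $C\to\infty$, $G/\nu\to A$ in probability. Thus $\Psi^{-1}(G)$ converges in probability to the unique zero $t_U$ of the second expression in (20). By (3) and bounded convergence, $\Lambda_{\rm LRU}/\nu\to\sum_{r<U}e^{-rt_U}$.

As $U\to\infty$, $t_U$ tends to the solution of $e^t-1=e^{-H_{j-1}}$. At that point, $1/(1-e^{-t})=1+e^{H_{j-1}}$.

*Online policies.* We have $J(j)=\nu(j+jA)$, so (5) gives $\Lambda_{\rm on}\ge j\nu$.

For the matching upper bound, let $\varepsilon=C^{-1/3}$ with $C$ large. Select all gaps with $r>j$, and select those with $r=j$ when $\xi>\varepsilon jA$. Then $c=(1-\varepsilon)C$ and $u=\nu(j+\varepsilon jA)$. Lemma 1 gives $\limsup_{C\to\infty}\Lambda_{\rm RP}/\nu\le j$.

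*Clairvoyant policies.* For $j=1$, the claim follows from $\nu\le\Lambda_{\rm off}\le\Lambda_{\rm on}$. For $j\ge2$, put $t^*=\ln(\beta_j/(\beta_j-1))$. By (6), the two expressions in (21) take the values $\beta_j$ and $\beta_jt^*$ at $t^*$. Inequality (4) at $t^*$ therefore gives the lower bound $\beta_j$ in the limit.

For the upper bound, give a gap of length $g$ the key $-g$. Fix $0<t<t^*$ and select the gaps shorter than $t$. Then $u=m(t)$ and $c=\Psi(t)-t\,m(t)$. As $U\to\infty$,
$$\frac{c-C}\nu\to H_{j-1}+\ln(e^t-1)-\frac t{1-e^{-t}} .$$
The right side has derivative $te^{-t}/(1-e^{-t})^2>0$ and vanishes at $t^*$, so it is negative. For each large $U$, the ratio $c/C$ is therefore a constant below one. Lemma 1 gives
$$\limsup_{C\to\infty}\frac{\Lambda_{\rm off}}\nu\le\frac1{1-e^{-t}}.$$
Letting $U\to\infty$ and then $t\uparrow t^*$ gives the upper bound $\beta_j$. ∎
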